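# The Price of One-Point Convexity in Private Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private (DP) minimization of an empirical risk that has a unique minimizer, satisfies the Polyak-Łojasiewicz (PL) condition, and is one-point $\theta$-weakly quasi-convex. Stagewise DP-SGD attains $1/\theta^2$ times the strongly convex excess risk on this class, whatever the smoothness constant. We ask how much of this factor privacy requires.

For $n\epsilon\ge d$, the answer is $\min\{1/\theta,\sqrt{d/\ln(1/\delta)}\}$. Thus, for small $\theta$, the optimal risk scales as $d^{3/2}/(n\epsilon)^2$. The upper bound holds as stated when privacy is required between datasets that satisfy the assumptions. Privacy on all datasets costs at most a further $\sqrt{\ln(1/\delta)/\epsilon}$. The lower bound holds at every sample size for algorithms that see the data through the empirical risk, and at sufficiently large sample sizes for all algorithms. Over the range where the optimal factor is $1/\theta$, we also show that gradient methods with private iterates must pay $1/\theta^2$.

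## 1 Introduction

Training a model on a dataset $S=(z_1,\dots,z_n)$ usually means minimizing the empirical risk $F_S(\omega)=\frac1n\sum_i f(\omega,z_i)$ over $\omega\in\mathbb R^d$. When the records are sensitive, differential privacy [Dwork *et al.*, 2006] limits what the model reveals about any one of them. Its cost is well understood for convex losses. For nonconvex losses, fast rates need structural assumptions, and the parameters of those assumptions enter the bounds. This paper determines the correct dependence on one such parameter.

**Definition 1.1.** (Utility measure and reference rate) The excess empirical risk of an algorithm $\mathcal A$ on $S$ is $\mathbb E F_S(\mathcal A(S))-\min F_S$. For Lipschitz constant $L$, PL constant $\mu$ and privacy parameters $(\epsilon,\delta)$, put

$$\Lambda=\ln(1/\delta),\qquad \alpha=\frac{\sqrt{d\Lambda}}{n\epsilon},\qquad \mathcal R_0=\frac{L^2\alpha^2}{\mu}.$$

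### 1.1 Related Works and Gaps

**Existing Upper Bounds.** U-1) For strongly convex losses, the optimal risk is $\mathcal R_0$ up to logarithms [Bassily *et al.*, 2014]. U-2) For $\beta$-smooth PL objectives, private gradient methods give $\tilde O(\mathcal R_0\beta/\mu)$ [Wang *et al.*, 2017; Menart *et al.*, 2024]. U-3) Adding one-point $\theta$-weak quasi-convexity, [Zhang *et al.*, 2021] remove $\beta$ and obtain $O(\mathcal R_0/\theta^2)$. Their algorithm, DpageEM, adds noise and early momentum to the stagewise SGD of [Yuan *et al.*, 2019]. U-4) Without the PL condition, DP-SGD started at distance $D$ from the minimizer has risk $O(LD\alpha/\theta)$ [Lowy *et al.*, 2024].

**Existing Lower Bounds.** L-1) The bounds under growth and PL conditions in [Asi *et al.*, 2021; Menart *et al.*, 2024] use convex instances, so they do not involve $\theta$. L-2) The bound for general nonconvex losses in [Ganesh *et al.*, 2023] imposes neither of our structural assumptions.

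**Gaps.** One gap separates U-3 from L-1. *Does the optimal risk depend on $\theta$ at all, and does it keep growing as $\theta\to0$?*

Another concerns the algorithms. The methods in U-2 to U-4 make every iterate private, although only one model is released. *Does this lose accuracy?*

### 1.2 Our Contributions

**Overview.** We answer both questions for bounds that, like U-3, do not depend on $\beta$. The answers involve

$$\bar\theta=\max\{\theta,\ \sqrt{\Lambda/d},\ \alpha\}.$$

**Algorithm Design.** We perturb a stable estimate of the minimizer and then optimize privately near the result. This two-stage scheme is the localization idea of [Bassily *et al.*, 2014]. The stability of a unique PL minimizer appears in [Charles and Papailiopoulos, 2018].

**Assumptions.** We use the two structural assumptions of [Zhang *et al.*, 2021], imposed on the given dataset. Their formulation refers to a single optimal solution, and we make uniqueness explicit. Our upper bound needs it.

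**Excess Risks.** The optimal rate is $\mathcal R_0/\bar\theta$, in the sense of Theorems 3.2 and 4.1. Methods with private iterates have risk $\Omega(\mathcal R_0/\bar\theta^2)$ by Theorem 4.2. The main work is the lower bound. It requires PL functions whose minimizers move much faster with the data than their steepness would suggest.

## 2 Preliminaries

The letters $c$ and $C$ denote positive absolute constants, and $|\cdot|$ is the Euclidean norm. Throughout,

$$0<\epsilon\le1,\qquad \delta\le10^{-4}\epsilon^2,\qquad \Lambda\le c_0d,\qquad \alpha\le1,\qquad 0<\theta\le1,$$

where $c_0$ is a sufficiently small absolute constant.

### 2.1 Nonconvex Optimization

**Assumption 2.1.** ***(Losses)*** *Each $f(\cdot,z)$ has a Lipschitz gradient on $\mathbb R^d$ and is $L$-Lipschitz on a known closed ball $\mathcal W$.*

**Assumption 2.2.** ***(PL condition)*** *$F_S$ has a unique minimizer $\omega_S$, which lies in $\mathcal W$, and $|\nabla F_S(\omega)|^2\ge2\mu(F_S(\omega)-F_S(\omega_S))$ on $\mathbb R^d$.*

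**Assumption 2.3.** ***(One-point $\theta$-weak quasi-convexity)*** *$\langle\nabla F_S(\omega),\omega-\omega_S\rangle\ge\theta(F_S(\omega)-F_S(\omega_S))$ on $\mathbb R^d$.*

Assumption 2.1 is always in force. A dataset is *admissible* if it satisfies the other two. We abbreviate these properties as $\mu$-PL and $\theta$-quasi-convex.

**Remark 1.** Assumption 2.2 implies quadratic growth [Karimi *et al.*, 2016]:

$$F_S(\omega)-F_S(\omega_S)\ge\tfrac\mu2|\omega-\omega_S|^2. \tag{1}$$

Indeed, along gradient flow, $\sqrt{F_S-\min F_S}$ falls by at least $\sqrt{\mu/2}$ per unit length.

### 2.2 Differential Privacy

**Definition 2.1.** (Privacy) An algorithm is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in O]\le e^\epsilon\mathbb P[\mathcal A(S')\in O]+\delta$ for all events $O$ and all $S,S'$ differing in one record. It is *restricted* $(\epsilon,\delta)$-DP if this holds whenever both datasets are admissible.

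**Definition 2.2.** (Access to the data) An algorithm is *aggregate* if its output law depends on $S$ only through the function $F_S$. A *private-iterate method* accesses $S$ only by evaluating $\nabla F_S$, and the list of its query points and output is $(\epsilon,\delta)$-DP and has length at most $\delta^{-2}$.

Output perturbation, objective perturbation, full-batch gradient methods and the exponential mechanism with score $F_S$ are all aggregate.

We use composition, group privacy and two standard mechanisms [Dwork and Roth, 2014; Abadi *et al.*, 2016]:

- Gaussian noise of standard deviation $Cs\sqrt{T\Lambda}/\epsilon$ makes $T$ adaptive queries of $\ell_2$-sensitivity $s$ jointly $(\epsilon/4,\delta/4)$-DP.
- The $\epsilon$-DP exponential mechanism selects among $N$ scores of sensitivity $s$ with expected error at most $2s(\ln N+1)/\epsilon$.

## 3 Private Localization and Refinement

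### 3.1 Algorithm Description

Put $s=2L/(\mu n)$ and $k=\lceil C\Lambda/\epsilon\rceil$. Call a function $G$ on $\mathcal W$ *growing* if it satisfies (1) about some $\omega_G\in\mathcal W$. For integers $j\ge0$, let

$$K_j(S)=\{\omega_G:\ G\text{ is growing and }G-F_S\text{ is }(2Lj/n)\text{-Lipschitz on }\mathcal W\}.$$

When this set is nonempty, let $o_j(S)$ and $\rho_j(S)$ be the center and radius of its smallest enclosing ball.

**Algorithm 1** (Localize and refine)

1. For restricted DP, set $o(S)=\omega_S$ and $s_*=s$. For DP, obtain $o(S)$ from Algorithm 2 and set $s_*=25s\sqrt k$.
2. Draw $\xi\sim\mathcal N(0,\sigma^2I)$ with $\sigma=Cs_*\sqrt\Lambda/\epsilon$. Replace $\xi$ by $0$ if $|\xi|>4\sigma\sqrt d$. Let $\omega_0$ be the projection of $o(S)+\xi$ onto $\mathcal W$, and put $r_0=5\sigma\sqrt d$.
3. If $\bar\theta=\alpha$, return $\omega_0$. Otherwise, if $\bar\theta=\theta$, run projected noisy gradient descent from $\omega_0$. In the remaining case, run nested exponential mechanisms on $\mathcal W\cap B(\omega_0,r_0)$. Supplement A specifies both routines.

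**Algorithm 2** (Stable center)

1. Let $j_0$ be the least $j$ with $K_j(S)\neq\emptyset$. Draw $Z$ with density proportional to $e^{-\epsilon|z|/4}$ on $[-k,k]$.
2. If $j_0+Z>k$, stop Algorithm 1 and return the center of $\mathcal W$.
3. Otherwise set $o(S)=\frac1k\sum_{j=3k}^{4k-1}o_j(S)$.

Algorithm 2 combines propose-test-release [Dwork and Lei, 2009] with an argument in the spirit of the Hölder extension theorem of [Minty, 1970].

### 3.2 Algorithm Analysis

All proofs are in the Supplement.

**Privacy Analysis**

**Theorem 3.1.** ***(Privacy)*** *Both versions of Algorithm 1 are aggregate. The first is restricted $(\epsilon,\delta)$-DP, and the second is $(\epsilon,\delta)$-DP.*

**Excess Empirical Risk**

**Theorem 3.2.** ***(Upper bound)*** *On every admissible dataset, the first version has excess risk at most $C\mathcal R_0/\bar\theta$. The second has excess risk at most $C\sqrt{\Lambda/\epsilon}\,\mathcal R_0/\bar\theta$.*

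**Remark 2.** Stagewise DP-SGD pays $1/\theta$ once to locate the minimizer and again to turn distance into risk. Localization avoids the first payment. The bound is statistical: Algorithm 2 and the nested exponential mechanisms are not efficient.

## 4 Lower Bounds

**Theorem 4.1.** ***(Matching lower bound)*** *There are a ball $\mathcal W$ and a loss satisfying Assumption 2.1 for which every aggregate, restricted $(\epsilon,\delta)$-DP algorithm has excess risk at least $c\mathcal R_0/\bar\theta$ on some admissible dataset. If $n\ge n_0(d,\epsilon,\delta)$, the word "aggregate" can be omitted.*

**Remark 3.** The bound applies in particular to DP algorithms. For $n\epsilon\ge d$, Theorems 3.2 and 4.1 give the rate

$$\frac{L^2}{\mu n^2\epsilon^2}\min\Big\{\frac{d\ln(1/\delta)}{\theta},\ d^{3/2}\sqrt{\ln(1/\delta)}\Big\}.$$

The second upper bound does not use Assumption 2.3. Hence the second term is also the rate for PL objectives with a unique minimizer.

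**Theorem 4.2.** ***(Private iterates)*** *There are a ball $\mathcal W$ and a loss satisfying Assumption 2.1 for which every private-iterate method has excess risk at least $c\mathcal R_0/\bar\theta^2$ on some admissible dataset of $n$ identical records.*

**Remark 4.** Mini-batch and full gradients agree on identical records. So Theorem 4.2 covers DpageEM with any step sizes and momentum, provided that it takes fewer than $\delta^{-2}$ steps and its noise makes the full-batch version private. When $\bar\theta=\theta$, no such tuning improves U-3.

**Remark 5.** (Scope) The threshold $n_0$ is enormous, so the statement for arbitrary algorithms concerns $n\to\infty$ with $\delta$ fixed. The other lower bounds allow $\delta=n^{-C}$. The hard losses have very large smoothness constants, and U-2 can be smaller than our rate when $\beta/\mu$ is moderate.

## 5 Conclusion

Under the PL condition with a unique minimizer, one-point convexity costs a factor $1/\theta$, and this cost stops growing at $\sqrt{d/\ln(1/\delta)}$. Making every iterate private at least squares it. We have not determined whether the extra $\sqrt{\ln(1/\delta)/\epsilon}$ for unrestricted privacy is necessary, or whether inspecting individual records helps at polynomial sample sizes.

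## References

[Abadi *et al.*, 2016] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. In *CCS*.

[Arzhantseva *et al.*, 2012] G. Arzhantseva, E. Guentner, and J. Špakula. Coarse non-amenability and coarse embeddings. *GAFA*.

[Asi *et al.*, 2021] H. Asi, D. Levy, and J. Duchi. Adapting to function difficulty and growth conditions in private optimization. In *NeurIPS*.

[Bassily *et al.*, 2014] R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. In *FOCS*.

[Charles and Papailiopoulos, 2018] Z. Charles and D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. In *ICML*.

[Dwork and Lei, 2009] C. Dwork and J. Lei. Differential privacy and robust statistics. In *STOC*.

[Dwork and Roth, 2014] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*.

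[Dwork *et al.*, 2006] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*.

[Ganesh *et al.*, 2023] A. Ganesh, A. Thakurta, and J. Upadhyay. Universality of Langevin diffusion for private optimization, with applications to sampling from Rashomon sets. In *COLT*.

[Karimi *et al.*, 2016] H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. In *ECML PKDD*.

[Laakso, 2000] T. Laakso. Ahlfors $Q$-regular spaces with arbitrary $Q>1$ admitting weak Poincaré inequality. *GAFA*.

[Lowy *et al.*, 2024] A. Lowy, J. Ullman, and S. Wright. How to make the gradients small privately. In *ICML*.

[Menart *et al.*, 2024] M. Menart, E. Ullah, R. Arora, R. Bassily, and C. Guzmán. Differentially private non-convex optimization under the KL condition with optimal rates. In *ALT*.

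[Minty, 1970] G. Minty. On the extension of Lipschitz, Lipschitz-Hölder continuous, and monotone functions. *Bull. AMS*.

[Steinke and Ullman, 2016] T. Steinke and J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*.

[Wang *et al.*, 2017] D. Wang, M. Ye, and J. Xu. Differentially private empirical risk minimization revisited: Faster and more general. In *NeurIPS*.

[Willett, 2011] R. Willett. Property A and graphs with large girth. *J. Topology and Analysis*.

[Yuan *et al.*, 2019] Z. Yuan, Y. Yan, R. Jin, and T. Yang. Stagewise training accelerates convergence of testing error over SGD. In *NeurIPS*.

[Zhang *et al.*, 2021] Q. Zhang, J. Ma, J. Lou, and L. Xiong. Private stochastic non-convex optimization with improved utility rates. In *IJCAI*.

## Supplement A: Proofs of Theorems 3.1 and 3.2

**Sensitivity.** Adding the growth inequalities of two growing functions gives

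$$|\omega_G-\omega_{G'}|\le \mathrm{Lip}(G-G')/\mu.$$

Thus $\omega_S$ has sensitivity $s$ on admissible datasets, and $\rho_j(S)\le2js$.

Now let $S,S'$ be arbitrary neighbors with $j_0\le2k+1$ for both. Then $K_j(S)\subseteq K_{j+1}(S')\subseteq K_{j+2}(S)$. For nested sets, the squared distance between the centers of the smallest enclosing balls is at most the difference of the squared radii. This holds because the center of the smaller ball lies in the convex hull of its contact points. Hence

$$|o_j(S)-o_{j+1}(S')|^2\le\rho_{j+2}(S)^2-\rho_j(S)^2.$$

Cauchy–Schwarz and telescoping give

$$|o(S)-o(S')|\le\sqrt{2\rho_{4k+1}(S)^2/k}+\rho_{4k}(S')/k\le25s\sqrt k.$$

**Privacy of localization.** The integer $j_0$ has sensitivity one. An end interval of length one has probability at most $e^{-\epsilon(k-1)/4}\le\delta/4$ under $Z$, so the test is $(\epsilon/4,\delta/4)$-DP. If either neighbor has $j_0>2k+1$, both runs stop with certainty. Otherwise the sensitivity bound applies. Truncating $\xi$ changes its law by at most $e^{-4d}\le\delta^4$ in total variation. In both versions, Steps 1 and 2 therefore cost at most $(\epsilon/2,3\delta/4)$.

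**Accuracy of localization.** An admissible $S$ has $j_0=0$ and always passes the test. It also has $K_j(S)\subseteq B(\omega_S,js)$, so the second version satisfies $|o(S)-\omega_S|\le4ks\le\sigma\sqrt d$. In both versions, $|\omega_0-\omega_S|\le r_0$ with certainty, and $\omega_0$ has excess risk at most $Lr_0$.

**Noisy gradient descent.** Take $T=n^2$ projected full-gradient steps, with noise variance $CTL^2\Lambda/(n\epsilon)^2$ per coordinate. This is $(\epsilon/2,\delta/4)$-DP. The noisy gradients have second moment at most $H^2=CTL^2\alpha^2$. With step size $\zeta=r_0/(H\sqrt T)$, Assumption 2.3 gives

$$\mathbb E|\omega_{i+1}-\omega_S|^2\le\mathbb E|\omega_i-\omega_S|^2-2\zeta\theta\,\mathbb E[F_S(\omega_i)-F_S(\omega_S)]+\zeta^2H^2.$$

Return $\omega_i$ for a uniformly random $i<T$. Summing bounds its risk by $r_0H/(\theta\sqrt T)\le CLr_0\alpha/\theta$.

**Nested exponential mechanisms.** Start with the cell $\mathcal W\cap B(\omega_0,r_0)$. At stage $i\ge0$, the cell lies in a ball of radius $2^{-i}r_0$. Cover it with at most $5^d$ closed balls of half that radius, and select one nonempty intersection with budget $\epsilon2^{-i/2}/8$. The budgets sum to less than $\epsilon/2$.

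The score of an intersection is the minimum of $F_S$ on it, minus the value at a fixed point of the current cell. Its sensitivity is at most $4L2^{-i}r_0/n$. So the minimum over the cell rises by at most $CLr_0d\,2^{-i/2}/(n\epsilon)$ in expectation. After $\lceil\log_2n\rceil$ stages, return a fixed point of the cell. The risk is at most $CLr_0d/(n\epsilon)=CLr_0\alpha\sqrt{d/\Lambda}$.

In every case the risk is at most $CLr_0\alpha/\bar\theta$. Since $r_0\le C(s_*/s)L\alpha/\mu$, both theorems follow. ∎

## Supplement B: Proofs of Theorems 4.1 and 4.2

We index objectives by the vertices $u$ of a graph. Each has a minimizer that cannot be located privately (B.1). We surround it with a steep well that changes very little along edges (B.2). The plateau outside the well would violate the PL condition, so we give it a slope in additional coordinates (B.3). We then assemble the objectives (B.4) and encode them as datasets (B.5).

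Set $m=\lfloor d/4\rfloor$ and $\eta=10^{-13}$, and let $\Delta$ be the least power of two exceeding $\delta^{-3}$. Define

$$b=\Big\lceil\frac{1200\ln\Delta}{\eta}\Big\rceil,\qquad t=\Big\lfloor\frac{\eta m}{2400b}\Big\rfloor,\qquad \gamma=\frac{4b}m,\qquad r^2=\frac{\gamma t}{20000}.$$

Then $t\asymp d/\Lambda$, and $r$ lies between two small absolute constants. By the choice of $c_0$, we may assume that $t$ exceeds any fixed constant. In particular $\sqrt\gamma\le r/1000$.

### B.1 The Graph

The gluing below resembles [Laakso, 2000], and the sign covers follow the idea of [Arzhantseva *et al.*, 2012]. Lemma B.2 is a privacy analogue of the failure of property A for graphs of large girth [Willett, 2011].

Let $X_0$ be a single edge. While fewer than half the vertices of $X_j$ have degree $\Delta$, choose a maximal set $Z_j$ of vertices of degree less than $\Delta$ with mutual distances greater than $20t$. Form $X_{j+1}$ by gluing two copies of $X_j$ along $Z_j$. Identifying the copies gives a *fold* $X_{j+1}\to X_j$, which maps edges to edges.

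These graphs are connected, and all degrees are powers of two not exceeding $\Delta$. A cycle using both copies meets two vertices of $Z_j$, so by induction every girth exceeds $40t$. Maximality gives $|Z_j|\ge|V(X_j)|/(2\Delta^{20t+1})$. The ratio of vertices to edges therefore decreases geometrically, but it cannot fall below $2/\Delta$. The process ends at a graph $X_N$ with at least $\Delta/4$ edges per vertex.

**Lemma B.1.** *The edges of each $X_j$ can be labeled by vectors in $\{\pm1\}^m$ with the following property. Take a walk of length at most $20t$ whose endpoints are at distance $i$. Multiplying $\xi\in\{\pm m^{-1/2}\}^m$ coordinatewise by its labels gives $\xi'$ with*

$$\gamma(i-\eta t)\le|\xi-\xi'|^2\le\gamma i. \tag{2}$$

*Proof.* For each edge, pick $b$ independent uniform coordinates and flip a sign for each pick. Backtracks cancel, so by the girth bound it suffices to treat geodesics. The upper bound is immediate.

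Put $\lambda=20bt/m\in[\eta/240,\eta/120]$. Along a geodesic, the number of picks that repeat an earlier pick is dominated by $\mathrm{Bin}(\lambda m,\lambda)$. By Chernoff's bound, it is at most $3\lambda^2m\le\eta bt/2$, except with probability $e^{-\lambda^2m}\le\Delta^{-100t}$. Then at least $b(i-\eta t)$ coordinates change sign. Each path shares edges with at most $(20t)^3\Delta^{20t}\le\Delta^{80t}$ others. The Lovász local lemma gives a labeling that is good for all paths. ∎

Consider tuples $u=(v,\xi_0,\dots,\xi_N)$ with $v\in X_N$ and $\xi_j\in\{\pm m^{-1/2}\}^m$. A step moves $v$ along an edge and multiplies each $\xi_j$ by the label of that edge's image in $X_j$. Let $\Gamma=(V,E)$ be a connected component of the resulting finite graph. It covers $X_N$, so $|E|\ge\Delta|V|/4$.

For $0\le j<N$ and $0\le\varphi\le\pi/2$, define the *position map*

$$\Phi_u=(\cos\varphi\;\xi_j,\ \sin\varphi\;\xi_{j+1})\in\mathbb S^{2m-1},$$

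with the two blocks exchanged when $j$ is odd. These maps form a continuous path. The first is $(\xi_0,0)$, which takes only two values on $\Gamma$, at distance at most $\sqrt\gamma$. Denote the last by $a_u$. It equals $(\xi_N,0)$ or $(0,\xi_N)$.

**Lemma B.2.** *Let $\mathbb P_u$, $u\in V$, be laws of lists of at most $\delta^{-2}$ points in $\mathbb R^{2m}$. Suppose that for all adjacent $u,u'$ and all events $O$,*

$$\mathbb P_u(O)\le e\,\delta^{-1/2}\,\mathbb P_{u'}(O)+1/20. \tag{3}$$

*Then for some $u$, the list misses $B(a_u,20r)$ with $\mathbb P_u$-probability at least $1/2$.*

*Proof.* For every $x$, the set $U_x=\{u:|a_u-x|\le21r\}$ induces a forest. Otherwise it contains a nonbacktracking walk of length $20t$, whose endpoints have squared displacement at least $19\gamma t>(42r)^2$ by (2).

Let $O_u$ be the event that the list meets $B(a_u,20r)$, and suppose that $\mathbb P_u(O_u)>1/2$ for all $u$. Write $p_u$ for densities with respect to a common measure, and designate one endpoint $u$ of each edge $uu'$.

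For a fixed list, every edge for which $O_u$ occurs lies in the forest $U_x$ of some listed point $x$. A forest can be oriented with out-degrees at most one. Therefore, pointwise,

$$\sum_{uu'\in E}\mathbf 1_{O_u}\min(p_u,p_{u'})\le\delta^{-2}\sum_{u\in V}p_u.$$

By (3), $\int(p_u-e\delta^{-1/2}p_{u'})_+\le1/20$. So each term on the left integrates to at least $0.45\sqrt\delta/e$. This gives $\Delta\le25\delta^{-5/2}<\delta^{-3}$, a contradiction. ∎

### B.2 A Slowly Changing Well

The gradient of $|x-\Phi_u|^2$ can change by order $t^{-1/2}$ along an edge. The next lemma approximates this function by one whose gradient changes by only $O(1/t)$.

**Lemma B.3.** *For every position map $\Phi$, there are smooth functions $q_u$ such that on $B(\Phi_u,20r)$,*

$$\big|q_u(x)-|x-\Phi_u|^2\big|\le r^2/100,\qquad |\nabla q_u(x)-2(x-\Phi_u)|\le r/100, \tag{4}$$

*and, for every $u'$ adjacent to $u$,*

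$$|q_u-q_{u'}|+|\nabla q_u-\nabla q_{u'}|\le C/t. \tag{5}$$

*Proof.* Write $X=X_j$ and $Y=X_{j+1}$. Let $\pi:Y\to X$ be the fold and $\bar u$ the image of $u$ in $Y$. For $v\in Y$ within distance $10t$ of $\bar u$, define $\Phi(v)$ by multiplying $\xi_j$ and $\xi_{j+1}$ by the labels along the geodesic from $\bar u$. Adjacent $u,u'$ give the same $\Phi(v)$ wherever both are defined. By (2),

$$\gamma(D(v,v')-\eta t)\le|\Phi(v)-\Phi(v')|^2\le\gamma D(v,v'), \tag{6}$$

where $D(v,v')=\cos^2\varphi\;d_X(\pi v,\pi v')+\sin^2\varphi\;d_Y(v,v')\ge d_X(\pi v,\pi v')$.

Delete each edge of $Y$ independently with probability $\tau=1/(\eta t)$. Independently, draw $J$ uniformly from $\{t+1,\dots,2t\}$. Let $\mathcal C_u$ consist of the vertices within distance $7t$ of $\bar u$ whose geodesic to $\bar u$ survives. If $d_Y(\bar u,Z_j)\ge J$, keep only those in the same copy of $X$ as $\bar u$. Put

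$$\hat q_u(x)=\mathbb E\min_{v\in\mathcal C_u}|x-\Phi(v)|^2.$$

Fix $x\in B(\Phi_u,21r)$.

*Change along an edge.* Since $\bar u\in\mathcal C_u$ and $\bar u'\in\mathcal C_{u'}$, a minimizing vertex for either set has $|\Phi(v)-\Phi_u|\le43r$. By (6), it satisfies $d_X(\pi\bar u,\pi v)\le t$. Call vertices with this last property *relevant*.

With probability at least $1-\tau-1/t$, the edge $\bar u\bar u'$ survives and the comparison with $J$ has the same outcome at both endpoints. Suppose this happens.

- If both distances to $Z_j$ are at least $J$, the endpoints lie in the same copy. Relevant vertices in that copy are within $t$ of $\bar u$.
- If both are less than $J$, the mirror image of $\bar u$ in the other copy is within $4t$ of $\bar u$. Every relevant vertex is within $t$ of one of these two, hence within $5t$ of $\bar u$.

In either case, the cutoff $7t$ plays no role, and $\mathcal C_u$ and $\mathcal C_{u'}$ contain the same relevant vertices. The two minima then agree on the whole ball. On the remaining event, their values and gradients are bounded by $C$. This proves (5) for $\hat q$ almost everywhere.

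*Approximation.* Let $v$ be the random minimizing vertex and $v'$ an independent copy. For almost every $x$, we have $\nabla\hat q_u(x)=2(x-\mathbb E\Phi(v))$.

Let $I_Y$ be the length of the common initial segment of the geodesics from $\bar u$ to $v$ and $v'$. Define $I_X$ likewise for $\pi\bar u,\pi v,\pi v'$. Polarization and (6) give

$$|\mathbb E\Phi(v)-\Phi_u|^2=\mathbb E\langle\Phi(v)-\Phi_u,\Phi(v')-\Phi_u\rangle\le\gamma\,\mathbb E[\cos^2\varphi\;I_X+\sin^2\varphi\;I_Y]+\tfrac12\gamma\eta t.$$

Condition on $v'$. The event $I_Y\ge i$ requires a specified path of length $i$ to survive. The event $I_X\ge i$ requires the path to $v$ to visit a preimage of a specified vertex at distance $i$ from $\pi\bar u$. There are at most two preimages, each at distance at least $i$ from $\bar u$. Both events thus have probability at most $2(1-\tau)^i$.

It follows that $\mathbb EI_X,\mathbb EI_Y\le2\eta t$, and so $|\mathbb E\Phi(v)-\Phi_u|\le\sqrt{3\eta\gamma t}\le10^{-4}r$. The gradient error in (4) is at most $2\cdot10^{-4}r$. Since $\hat q_u(\Phi_u)=0$, the value error is at most $0.005r^2$.

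Finally, obtain $q_u$ by convolving every $\hat q_u$ with the same smooth symmetric probability density supported in $B(0,r/100)$. ∎

### B.3 A Slope on the Plateau

Write $w=(x,y)\in\mathbb R^{2m}\times\mathbb R^{2m}$ and $w_u=(a_u,0)$. Define the radial derivative $\mathcal E_uF(w)=\langle\nabla F(w),w-w_u\rangle$.

Let $\chi(s)$ equal $1$ for $s\le1$, $1-2(s-1)^2$ on $[1,\frac32]$, $2(2-s)^2$ on $[\frac32,2]$, and $0$ for $s\ge2$. Its derivative is Lipschitz, and $|\chi'|=\sqrt{8\min(\chi,1-\chi)}$.

**Lemma B.4.** *There are functions $g_u$ with Lipschitz gradients on $\{|x-a_u|\ge9r,\ |x|\le4,\ |y|\le2\}$ such that:*

1. *$|g_u|+|\nabla g_u|\le C$, and for adjacent $u,u'$, $|g_u-g_{u'}|+|\nabla g_u-\nabla g_{u'}|\le C/t$ on the common domain;*
2. *$|\nabla_yg_u|\ge c$ whenever $|x|\le3$;*
3. *$\mathcal E_ug_u\ge-C/t$.*

*Proof.* Discretize the path of position maps and prepend a constant map $\Phi^0\equiv\mathbf e$, where $\mathbf e$ is a value of $(\xi_0,0)$. This gives maps $\Phi^0,\dots,\Phi^M=a$ in which consecutive ones differ by at most $r/1000$. Let $q^0_u(z)=|z-\mathbf e|^2$, and take the other $q^i_u$ from Lemma B.3.

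We suppress $u$. We construct profiles $p^\nu$ on the unit sphere, for $-1\le\nu\le M+1$, such that

$$p^\nu(z)\in[\tfrac14,\tfrac34]\quad\Longrightarrow\quad|\nabla_zp^\nu|\ge c. \tag{7}$$

Here $\nabla_z$ is the spherical gradient. For $\nu>M$ the profile also depends on $x$, and (7) is asserted for $|x|\le3$.

*For $\nu\in[i,i+1]\subseteq[0,M]$,* let $q^\nu$ interpolate linearly between $q^i$ and $q^{i+1}$. Set $p^\nu=\chi(q^\nu/r^2)$ on $B(\Phi^i,3r)$ and $p^\nu=0$ elsewhere. On this ball, (4) holds about $\Phi^i$ with doubled errors. So $p^\nu$ vanishes outside $B(\Phi^i,1.5r)$, and $p^\nu<1$ forces $|z-\Phi^i|\ge0.98r$. Where $0<p^\nu<1$, the tangential part of $\nabla q^\nu$ therefore has norm at least $1.9r$. The formula for $|\chi'|$ gives

$$|\nabla_zp^\nu|\ge3p^\nu/r\qquad\text{whenever }p^\nu\le\tfrac34. \tag{8}$$

*For $\nu\in[-1,0]$,* set $p^\nu=|\nu|\frac{1+\langle z,\mathbf e\rangle}2+(1-|\nu|)p^0$. Both summands are nonincreasing in the angle from $\mathbf e$. Suppose that $p^\nu(z)\in[\frac14,\frac34]$. If $|\nu|\le\frac18$, then $p^0(z)\in[\frac18,\frac78]$ and the second summand has slope at least $c$. Otherwise, note that $p^\nu$ is $C$-Lipschitz with values $1$ and $0$ at $\pm\mathbf e$. So $z$ is at distance at least $c$ from both poles, and the first summand has slope at least $c$.

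*For $\nu\in[M,M+1]$,* set $p^\nu=p^MQ^{\nu-M}$ with $Q=16/|x-z|^2$. On the support of $p^M$, we have $|z-a|\le1.5r$ and $|x-z|\ge7.5r$. Hence

$$|\nabla_z\ln Q|\le1/r,\qquad \langle\nabla_xQ,x-a\rangle=-2Q\frac{\langle x-z,x-a\rangle}{|x-z|^2}\le-Q. \tag{9}$$

If $|x|\le3$, then $Q\ge1$, so $p^\nu\le\frac34$ implies $p^M\le\frac34$. Now (8) and (9) give $|\nabla_zp^\nu|\ge2p^\nu/r$. This proves (7).

The profiles and their first derivatives in $x,z,\nu$ are bounded by $C$. By (5) and the Lipschitz continuity of $\chi'$, they change by at most $C/t$ along edges. Neither bound depends on $M$.

Choose a smooth nondecreasing function $\nu(s)$, independent of $u$, that equals $-1$ near $0$ and $M+1$ for $s\ge1/t$. Let it pause on an interval at each integer value, and let $s\nu'(s)$ be so small that $2s\nu'(s)|\partial_\nu p^\nu|\le\frac14$. This is possible because $\int_0^{1/t}ds/s=\infty$. With $z=y/|y|$, define

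$$g(x,y)=|y|\big(1-2p^{\nu(|y|)}(z)\big).$$

Near $y=0$, this is the linear function $-\langle\mathbf e,y\rangle$. Elsewhere,

$$\nabla_yg=\big(1-2p^\nu-2|y|\nu'\partial_\nu p^\nu\big)z-2\nabla_zp^\nu,\qquad \nabla_xg=-2|y|\nabla_xp^\nu.$$

Part 1 follows from the bounds on the profiles. For part 2, the radial component of $\nabla_yg$ has size at least $\frac14$ when $p^\nu\notin[\frac14,\frac34]$, and (7) bounds the tangential component otherwise.

For part 3, if $|y|\le1/t$, then $|\mathcal Eg|\le C|y|\le C/t$. If $|y|\ge1/t$, then (9) gives

$$\mathcal Eg=|y|\big(1-2p^M(Q+\langle\nabla_xQ,x-a\rangle)\big)\ge0.\qquad∎$$

### B.4 The Objectives

**Lemma B.5.** *There are absolute constants $C_0$ and $c_1\le1$ such that, for $C_0/\sqrt t\le\vartheta\le1$, there are functions $F_u$ and $\tilde F_u$ on $\mathbb R^{4m}$ with the following properties.*

1. *Both have Lipschitz gradients of norm at most $C|w-w_u|$. Both have the unique minimizer $w_u$, with value $0$, and are at least $c$ where $|x-a_u|\ge20r$.*
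2. *For adjacent $u,u'$, the difference $F_u-F_{u'}$ is $(C\vartheta/\sqrt t)$-Lipschitz.*
3. *For adjacent $u,u'$, every convex combination of $F_u$ and $F_{u'}$ is $c_1\vartheta$-PL and $c_1\vartheta$-quasi-convex, with a unique minimizer in the closed unit ball.*
4. *$\tilde F_u$ is $c_1$-PL and $c_1\vartheta$-quasi-convex, and $\nabla\tilde F_u=\nabla F_u$ where $|x-a_u|\ge20r$.*

*Proof.* Let $A_u(x)=1-\chi(q^M_u(x)/(100r^2))$ on $B(a_u,20r)$, and $A_u=1$ elsewhere. By (4), $A_u=0$ within distance $9.5r$ of $a_u$, $A_u=1$ beyond $15r$, and

$$\mathcal E_uA_u\ge\min(A_u,1-A_u).$$

Let $P(w)=|y|^2+(|x|-2)_+^2$. This is the squared distance to a convex set containing $w_u$, so $\mathcal E_uP\ge2P$. Choose an absolute $\kappa>0$ with $\kappa|\chi(P)g_u|\le\frac12$ and $\kappa|\mathcal E_u(\chi(P)g_u)|\le1$. Define

$$F_u=\tfrac\vartheta2|w-w_u|^2+P+A_u\big(1+\kappa\chi(P)g_u\big).$$

The factor $A_u\chi(P)$ vanishes wherever $g_u$ is undefined. Part 1 for $F_u$ is immediate, as is $F_u\le C|w-w_u|^2$. Along an edge, the gradient changes by at most $\vartheta\sqrt\gamma+C/t$, which gives part 2.

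*Quasi-convexity.* The only term of $\mathcal E_uF_u$ that can be negative is $\kappa A_u\mathcal E_u(\chi(P)g_u)$. It is at least $-P$ where $P\ge1$, and at least $-C/t$ where $P\le1$. It vanishes unless $|w-w_u|\ge9r$. For large $C_0$, therefore,

$$\mathcal E_uF_u\ge\tfrac\vartheta2|w-w_u|^2+P+\tfrac12\min(A_u,1-A_u). \tag{10}$$

In particular, $\mathcal E_uF_u\ge c\vartheta F_u$.

*The PL condition.* Let $\Omega=\{A_u>\frac12,\ P<c_2\}$ for a small constant $c_2$. On $\Omega$, we have $F_u\le C$, and Lemma B.4 gives

$$|\nabla_yF_u|=|(2+\vartheta)y+\kappa A_u\nabla_yg_u|\ge c.$$

Outside $\Omega$, compare (10) with $F_u\le\frac\vartheta2|w-w_u|^2+P+\frac32A_u$ to get $\mathcal E_uF_u\ge cF_u$. Then

$$|\nabla F_u|^2\ge\frac{(\mathcal E_uF_u)^2}{|w-w_u|^2}\ge\frac\vartheta2\,\mathcal E_uF_u\ge c\vartheta F_u.$$

*Convex combinations.* Put $F=(1-\lambda)F_u+\lambda F_{u'}$ and $w_*=(1-\lambda)w_u+\lambda w_{u'}$. Where $|x-a_u|\le9r$, the function $F$ equals $\frac\vartheta2|w-w_*|^2+|y|^2$ plus a constant, so both inequalities hold there.

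Elsewhere, $|w-w_u|\ge9r$, and (10) gives $|\nabla F_u|\ge\frac\vartheta2|w-w_u|$. For large $C_0$, parts 1 and 2 yield

$$|\nabla F|\ge\tfrac12|\nabla F_u|,\qquad F(w)-F(w_*)\le F_u(w)+\frac{C\vartheta|w-w_u|}{\sqrt t}\le2F_u(w),$$

$$\langle\nabla F,w-w_*\rangle\ge\tfrac\vartheta2|w-w_u|^2-\frac{C|w-w_u|}{\sqrt t}\ge\tfrac\vartheta4|w-w_u|^2.$$

Thus $F$ increases strictly along rays from $w_*$, and part 3 follows.

*The functions $\tilde F_u$.* Put $\tilde F_u=F_u+\psi(|x-a_u|^2)$. Here $\psi\le1$ is smooth and nondecreasing, equals the identity up to $(15r)^2$, and is constant from $(20r)^2$ on. The added term has nonnegative radial derivative, equal to twice its value where $|x-a_u|\le15r$. Elsewhere its value is at most $2F_u$.

Hence $\mathcal E_u\tilde F_u\ge c\tilde F_u$ outside $\Omega$, and the bound on $\nabla_y$ inside $\Omega$ is unchanged. Moreover, $\tilde F_u\asymp|w-w_u|^2$. So (10) gives $c\vartheta$-quasi-convexity, and $|\nabla\tilde F_u|^2\ge c\tilde F_u^2/|w-w_u|^2\ge c\tilde F_u$ outside $\Omega$. This proves part 4, and part 1 is immediate for $\tilde F_u$ as well. ∎

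### B.5 The Datasets

Put $\vartheta=C_1\bar\theta$, with $C_1\ge1$ so large that $c_1\vartheta\ge\theta$ and $\vartheta\ge C_0/\sqrt t$. If $\vartheta\le1$, use Lemma B.5. Otherwise reset $\vartheta=1$ and take $F_u=\tilde F_u=\frac12|w-w_u|^2$, which satisfies the same conclusions and is $1$-quasi-convex. Add half the squared norm of the remaining $d-4m$ coordinates to every function.

Let $h=\lceil\Lambda/(2\epsilon)\rceil\le n$, so that $h/n\asymp\alpha/\sqrt t$. As in [Steinke and Ullman, 2016], we use group privacy over $h$ changes. It has multiplicative factor $e^{h\epsilon}\le e\delta^{-1/2}$ and additive error at most $e\sqrt\delta/\epsilon\le0.03$. We identify each record with its loss function.

**Proof of Theorem 4.1.** Set

$$R=\frac{c\alpha L}\mu,\qquad \mathcal W=B(0,R),\qquad G_u(\omega)=\frac{\mu R^2}{c_1\vartheta}F_u(\omega/R).$$

Since $\vartheta\ge\alpha$, a small enough $c$ ensures that, for adjacent $u,u'$,

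$$\mathrm{Lip}_{\mathcal W}(G_u)\le L/2,\qquad \mathrm{Lip}(G_u-G_{u'})\le hL/(2n). \tag{11}$$

The records $G_v$ and $G_v+\frac nh(G_{u'}-G_u)$, for $v\in V$ and adjacent $u,u'$, therefore satisfy Assumption 2.1. Any dataset whose risk is a convex combination of $G_u$ and $G_{u'}$ is admissible.

*Aggregate algorithms.* Let $\mathbb P_u$ be the law of the $x$-part of the output, divided by $R$, on $n$ copies of $G_u$. Replace $h$ of these records, one at a time, by $G_u+\frac nh(G_{u'}-G_u)$. Every intermediate dataset is admissible, and the last has risk $G_{u'}$. So (3) holds. Lemmas B.2 and B.5 give a dataset with excess risk at least $c\mu R^2/\vartheta\ge c\mathcal R_0/\bar\theta$.

*Arbitrary algorithms.* We average over many datasets with the same risk. Orient the edges of $\Gamma$, and fix a vertex $v_0$ and a spanning tree. A *$u$-flow* is a vector $\phi\in\mathbb Z^E$ with net inflow $\mathbf 1_u-\mathbf 1_{v_0}$. Draw one by choosing its non-tree values independently and uniformly from $\{1,\dots,100\}$. The tree values are then determined, and have size at most $100|E|+1$.

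Let $n\ge n_0=200h|E|^2$. Reserve $200h|E|$ positions for each edge $e=(e^-,e^+)$, and fill the first $h|\phi_e|$ of them with

$$G_{v_0}+\mathrm{sign}(\phi_e)\,\tfrac nh\,(G_{e^+}-G_{e^-}).$$

Fill all other positions with $G_{v_0}$. The empirical risk is $G_{v_0}+\sum_e\phi_e(G_{e^+}-G_{e^-})=G_u$.

Adding one unit of flow from $u$ to a neighbor $u'$ changes $h$ records, through admissible datasets. It shifts at most one non-tree value by one, so the resulting law is within $1/100$ in total variation of the random $u'$-flow. The output laws, averaged over flows, thus satisfy (3). The same lower bound follows for some $u$ and some flow. ∎

**Proof of Theorem 4.2.** Now set $R=c\alpha L/(\mu\vartheta)$, $\mathcal W=B(0,R)$, and

$$G_u(\omega)=\frac{\mu R^2}{c_1}F_u(\omega/R),\qquad \tilde G_u(\omega)=\frac{\mu R^2}{c_1}\tilde F_u(\omega/R).$$

Again (11) holds, and $\tilde G_u$ is $L$-Lipschitz on $\mathcal W$. Use the records above together with the $\tilde G_u$. The dataset of $n$ copies of $\tilde G_u$ is admissible.

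The list of queries and output is aggregate and private on all datasets. Its rescaled $x$-parts, on the risks $G_u$, therefore satisfy (3). By Lemma B.2, for some $u$, they all lie outside $B(a_u,20r)$ with probability at least $1/2$.

On this event, the run on $\tilde G_u$ with the same random coins receives the same gradients and returns the same point. Its expected excess risk is at least $c\mu R^2\ge c\mathcal R_0/\bar\theta^2$. ∎
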